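# Loss of Derivatives and Mesh Dependence of the Barzilai–Borwein Step-Size Rules under the Two-Norm Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of the Barzilai–Borwein (BB) method requires a gradient that is differentiable in the Hilbert space norm. This excludes non-quadratic integral functionals on $L^2$. We study functionals that are smooth on $L^\infty(\Omega)$, $\Omega\subset\mathbb R^d$, and whose Hessian at the minimizer is $L^2$-coercive and is the sum of a multiplication operator and a compact smoothing operator. Let $\kappa_e$ be the top of its essential spectrum divided by the bottom of its spectrum. If $\kappa_e<2$, the method converges locally in $L^\infty$, also with box constraints under strict complementarity. For arbitrary $\kappa_e$, assuming tame Hölder estimates, it converges when the initial error is small in $C^s$ with $s>d\gamma/2$, where $\gamma=\gamma(\kappa_e)$ is explicit.

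If $\kappa_e>2$ and the spectrum has no gap below the top of the essential spectrum, this exponent is exact for each individual problem. For $s<d\gamma/2$, either pure BB rule, with a suitable first step-size, drives some arbitrarily small initial errors out of a fixed $L^\infty$-ball, although every step passes the Armijo test. In the same case, the radius of stable convergence of consistent piecewise constant discretizations is $h^{d\gamma/(2+2\gamma)+o(1)}$, and hence not mesh independent.

## 1 Introduction

The step-size rules of Barzilai and Borwein [5] need one gradient per iteration and no function values. This makes them attractive when every evaluation requires the solution of a partial differential equation (PDE). For strictly convex quadratics in finite dimensions, Raydan [14] proved convergence, Dai and Liao [8] an R-linear rate, and Li and Sun [12] the factor $1-1/\kappa$, where $\kappa$ is the condition number. Azmi and Kunisch [3,4] extended the theory to Hilbert spaces. For functionals with a Lipschitz continuous second Fréchet derivative they obtained local convergence and a mesh independence principle in the sense of [1]. Yang and Yuan [19] recently found the sharp worst-case factor $(\kappa-1)/(\kappa+1)$ for each of the two rules. They also weakened the smoothness requirement to strict Fréchet differentiability of the gradient.

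In these local results the gradient is differentiable in the norm in which the step-sizes are computed. For PDE problems this is a severe restriction. A superposition operator that is Fréchet differentiable from $L^2$ to $L^2$ is affine [2]. Hence a non-quadratic control cost $\int\phi(x,u)\,dx$ on $L^2$ is excluded, and quasilinear energies on $H^1$ meet the same obstacle. Such functionals are smooth in a supremum norm, while their Hessians are coercive only in the Hilbert norm. This is the two-norm discrepancy [6,11,18].

One cannot simply move the analysis to $L^\infty$. The BB-method takes long steps, which amplify parts of the error, and it corrects those parts only after they have become visible in $L^2$. A thin peak can grow for a long time before this happens. The purpose of this paper is to determine how much it can grow.

We consider the minimization of a functional $\mathcal F$ on an open subset of $L^\infty(\Omega)$. Its gradient $\mathcal G$ is taken with respect to the inner product $(\cdot,\cdot)$ of $L^2(\Omega)$. With $\mathcal G_k:=\mathcal G(u_k)$, $\mathcal S_{k-1}:=u_k-u_{k-1}$ and $\mathcal Y_{k-1}:=\mathcal G_k-\mathcal G_{k-1}$, let
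$$
\alpha_k^{BB1}:=\frac{(\mathcal S_{k-1},\mathcal Y_{k-1})}{(\mathcal S_{k-1},\mathcal S_{k-1})},\qquad
\alpha_k^{BB2}:=\frac{(\mathcal Y_{k-1},\mathcal Y_{k-1})}{(\mathcal S_{k-1},\mathcal Y_{k-1})}.
$$

> **Algorithm 1.** Let $u_0$ and $\alpha_0>0$ be given. For $k=0,1,\dots$:
> 1. If $\mathcal G_k=0$, stop.
> 2. Set $u_{k+1}=u_k-\mathcal G_k/\alpha_k$.
> 3. Choose $\alpha_{k+1}\in\{\alpha^{BB1}_{k+1},\alpha^{BB2}_{k+1}\}$.

A sequence that stops is continued as a constant. A rule that always makes the same choice in Step 3 is called *pure*.

Let $\mathcal A$ be the Hessian at a minimizer $u^*$. We assume that it is coercive and equals a multiplication operator plus a compact smoothing operator. The precise assumptions are listed in Section 2.1. Define
$$
m:=\min\sigma(\mathcal A),\qquad \mu:=\max\sigma_{\rm ess}(\mathcal A),\qquad \kappa_e:=\mu/m,
$$
$$
\gamma=\gamma(\kappa_e):=\max_{0<t<1}\frac{\log\max\{1,\kappa_et-1\}}{-\log(1-t)}. \tag{1}
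$$
Extended by zero to $t=0,1$, the quotient is jointly continuous in $t$ and $\kappa_e$, so $\gamma$ is continuous. It vanishes exactly for $\kappa_e\le2$, it equals $1$ at $\kappa_e=3+2\sqrt2$, and $\gamma/\kappa_e\to0.278\ldots$ as $\kappa_e\to\infty$. Eigenvalues above the essential spectrum do not enter.

Our first contribution is a local convergence theory. If $\kappa_e<2$, Algorithm 1 converges R-linearly from an $L^\infty$-neighbourhood of $u^*$ (Theorem 1). The projected method for box constraints does so too, under strict complementarity (Theorem 2). For arbitrary $\kappa_e$, and under tame Hölder estimates, Algorithm 1 converges if $u_0-u^*$ is small in $C^s$ with $s>d\gamma/2$ (Theorem 1).

Our second contribution shows that these conditions are sharp for every problem in the class that satisfies
$$
\kappa_e>2\quad\text{and}\quad[m,\mu]\subset\sigma(\mathcal A). \tag{S}
$$
The inclusion is automatic when the multiplier is continuous and the compact part is nonnegative. Under (S), the minimizer is unstable in $L^\infty$ for all choices in Step 3 (Theorem 3). For the pure rules it is unstable even under perturbations that are small in $C^s$, whenever $s<d\gamma/2$ and the Hölder estimates hold (Theorem 4).

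Our third contribution concerns consistent piecewise constant discretizations. Their radius of stable convergence in $L^\infty$ is mesh independent if $\kappa_e<2$. Under (S) it tends to zero like a power of the mesh size, and we determine that power (Theorem 5).

Instability means here that the iterates leave a fixed ball. Their later behaviour depends on $\mathcal F$ outside that ball, and Example 1 shows that they need not return. The unstable data are specially constructed, and we make no claim about typical data. The borderline $s=d\gamma/2$ for $\kappa_e\ge2$ remains open.

Several ideas in the proofs come from earlier work. Lemma 1 adapts the induction over spectral components of [8,12,14], with the spectral intervals of [3]. Balancing decay in a weak norm against growth in a strong norm goes back to Nash and Moser [13]. The balanced two-eigenvalue orbit and its unstable logarithmic recursion are known [5,12,19]. We follow that orbit by a Lyapunov–Perron construction.

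Section 2 contains the convergence and instability results, Section 3 treats discretizations, and Section 4 gives applications. The main construction is carried out in the Appendix.

## 2 Convergence Analysis

### 2.1 Setting

Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary. We write $\|\cdot\|_p$ for the $L^p$-norm and $\|\cdot\|:=\|\cdot\|_2$. For non-integer $s>0$, let $\mathcal W^s$ be the Hölder space $C^s(\overline\Omega)$ with its usual norm $|\cdot|_s$. We also set $\mathcal W^0:=L^\infty(\Omega)$ and $|\cdot|_0:=\|\cdot\|_\infty$. Only these values of $s$ are used with $\mathcal W^s$.

The Leibniz rule and Ehrling's lemma give, for every $\varepsilon>0$,
$$
|bv|_s\le(\|b\|_\infty+\varepsilon)|v|_s+C\|v\|, \tag{2}
$$
where $C$ depends on $\varepsilon$ and on a bound for $|b|_s$. We also use the Gagliardo–Nirenberg inequality
$$
\|v\|_\infty\le C\|v\|^{1-\vartheta}|v|_s^{\vartheta},\qquad\vartheta=\frac d{2s+d}. \tag{3}
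$$

Let $u^*\in L^\infty$. For $\|e\|_\infty\le r_0$ we assume that $\mathcal F$ is differentiable in $L^\infty$ at $u^*+e$, with $\mathcal F'(u)v=(\mathcal G(u),v)$ and $\mathcal G(u)\in L^\infty$. We write
$$
\mathcal G(u^*+e)=\mathcal G(u^*)+\mathcal Ae+\mathcal N(e).
$$
The following assumptions involve constants $L>0$ and $\nu\in(0,1)$.

- **A1:** $\mathcal A=a+\mathcal T$, where $a\in L^\infty$ acts by multiplication, $\mathcal T$ is compact and self-adjoint on $L^2$, and $\|\mathcal Tv\|_\infty\le L\|v\|^\nu\|v\|_\infty^{1-\nu}$.
- **A2:** For $p\in\{2,\infty\}$ and $\|e\|_\infty,\|\tilde e\|_\infty\le r\le r_0$, we have $\|\mathcal N(e)-\mathcal N(\tilde e)\|_p\le Lr\|e-\tilde e\|_p$.
- **A3:** $\mathcal G(u^*)=0$ and $m=\min\sigma(\mathcal A)>0$.
- **A4($s$):** $a\in\mathcal W^s$, and for $v,e\in\mathcal W^s$ with $\|e\|_\infty\le r_0$,
$$|\mathcal Tv|_s\le L\|v\|^\nu|v|_s^{1-\nu},\qquad|\mathcal N(e)|_s\le L\|e\|_\infty|e|_s.$$

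Condition A4(0) follows from A1 and A2. Let $M$ be the norm of $\mathcal A$ on $L^2$. By Weyl's theorem, $\sigma_{\rm ess}(\mathcal A)$ is the essential range of $a$. Thus $\mu=\operatorname{ess\,sup}a$, and A3 gives $m\le a\le\mu\le M$. Throughout, $e_k:=u_k-u^*$.

### 2.2 Local Convergence

**Theorem 1.** *Let A1–A3 hold. Suppose that either*

*(a) $\kappa_e<2$ and $s=0$, or*

*(b) $s>d\gamma/2$ and A4($s$) holds.*

*Then there are $\zeta,C>0$ and $\theta<1$ with the following property. If $|e_0|_s\le\zeta$ and $\alpha_0\in[m,M]$, then Algorithm 1 is well defined for all choices in Step 3, and*
$$
\|e_k\|_\infty\le C\theta^k|e_0|_s\qquad\text{for all }k\ge0. \tag{4}
$$

We prepare the proof with two lemmas. The first expresses the decay in the Hilbert norm through the step-sizes that were actually taken. The operators $\Theta_k$ are needed only for box constraints.

**Lemma 1.** *Let $0<\varepsilon<m\le\overline M$. There are $\tau\in(0,\varepsilon/16]$ and $C$, depending only on these three numbers, for which the following holds. Let $\mathcal B$ and $\Theta_k$ be self-adjoint operators on a Hilbert space with $m\le\mathcal B\le\overline M$, $0\le\Theta_k\le I$ and $\Theta_k\mathcal B=\mathcal B\Theta_k$. Suppose that vectors $e_0,\dots,e_n$ and numbers $\alpha_0,\dots,\alpha_{n-1}\in[m-\tau,\overline M]$ satisfy, with $\mathcal S_{k-1}=e_k-e_{k-1}$,*
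$$
\|e_{k+1}-\Theta_k(I-\mathcal B/\alpha_k)e_k\|\le\tau\|e_k\|\qquad(0\le k<n), \tag{5}
$$
$$
(\mathcal B\mathcal S_{k-1},\mathcal S_{k-1})\le(\alpha_k+\tau)\|\mathcal S_{k-1}\|^2\qquad(1\le k<n). \tag{6}
$$
*Then, for $0\le k\le n$,*
$$
\|e_k\|\le C\,\Pi_k\|e_0\|,\qquad\Pi_k:=\prod_{j<k}\Big(1-\frac{m-\varepsilon}{\alpha_j}\Big).
$$

*Proof.* We may assume $\|e_0\|=1$. Put $\lambda_i:=m+i\varepsilon/8$. Let $E_1,\dots,E_Q$ be the spectral projections of $\mathcal B$ for the intervals $[\lambda_{i-1},\lambda_i)$ that meet $[m,\overline M]$. Set
$$
x_k^i:=\|E_ie_k\|/\Pi_k,\qquad x_k:=\|e_k\|/\Pi_k,\qquad B:=2\overline M/\varepsilon>2.
$$
Since $\varepsilon/2\le\alpha_k-m+\varepsilon\le\overline M$, condition (5) yields
$$
x^i_{k+1}\le q_k^ix_k^i+B\tau x_k,\qquad q_k^i:=\sup_\lambda\frac{|\alpha_k-\lambda|}{\alpha_k-m+\varepsilon}\le B, \tag{7}
$$
where $\lambda$ ranges over $[\lambda_{i-1},\lambda_i)\cap[m,\overline M]$. For $1\le k<n$ we distinguish two cases.

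1. Let $\alpha_k\ge\lambda_i-\varepsilon/4$. The quotient in (7) is at most $1-\varepsilon/\overline M$ for $\lambda\le\alpha_k$, and at most $1/2$ for $\lambda>\alpha_k$. Hence $q_k^i\le1-1/B$.

2. Let $\alpha_k<\lambda_i-\varepsilon/4$. Then $\alpha_k+\tau\le\lambda_{i-1}-\varepsilon/16$, and (6) implies
$$
\frac\varepsilon{16}\|E_i\mathcal S_{k-1}\|^2\le\overline M\sum_{l<i}\|E_l\mathcal S_{k-1}\|^2 .
$$
By (5), $\|\mathcal S_{k-1}+\mathcal De_{k-1}\|\le\tau\|e_{k-1}\|$ for $\mathcal D:=I-\Theta_{k-1}+\Theta_{k-1}\mathcal B/\alpha_{k-1}$. This operator commutes with every $E_l$ and satisfies $m/\overline M\le\mathcal D\le2\overline M/m$. Therefore, with $K=K(m,\overline M,\varepsilon)\ge1$,
$$
x_{k-1}^i\le K\Big(\sum_{l<i}x_{k-1}^l+\tau x_{k-1}\Big). \tag{8}
$$

Define recursively $C_i:=2B^2K(1+\sum_{l<i}C_l)$. Put $C:=\sum_iC_i$ and $\tau:=\min\{\varepsilon/16,1/(BC)\}$. We prove $x_k^i\le C_i$ for all $i$ by induction on $k$.

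For $k=0$ this is clear, and for $k=1$ it follows from (7). Suppose that it holds up to some $k\ge1$. Then $B\tau x_j\le1$ for $j\le k$. In the first case,
$$
x^i_{k+1}\le(1-1/B)C_i+1\le C_i.
$$
In the second case, (8) and two applications of (7) give
$$
x_{k+1}^i\le B^2K\Big(1+\sum_{l<i}C_l\Big)+B+1\le C_i .
$$
Summing over $i$ completes the proof. ∎

The next lemma bounds the growth in the strong norm by a power of the same product.

**Lemma 2.** *Let A1–A3 and A4($s$) hold, and let $\gamma'>\gamma$. There are $r,C>0$ and $\theta<1$ such that the following holds. If $\alpha_0\in[m,M]$, $e_0\in\mathcal W^s$ and $\|e_j\|_\infty\le r$ for $j<k$, then $u_k$ is well defined, and there is a number $\Pi_k\in(0,\theta^k]$ with*
$$
\|e_k\|\le C\,\Pi_k\|e_0\|,\qquad|e_k|_s\le C\,\Pi_k^{-\gamma'}|e_0|_s . \tag{9}
$$
*If $\kappa_e<2$, then also $|e_k|_s\le C\theta^k|e_0|_s$.*

*Proof.* Put $\overline M:=5M^2/m$ and $q(\alpha):=\max_{m\le\lambda\le\mu}|1-\lambda/\alpha|$. For $\alpha\in[m,\overline M]$ and $t=m/\alpha$ we have $q(\alpha)=\max\{1-t,\kappa_et-1\}$. By (1),
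$$
q(\alpha)(1-m/\alpha)^{\gamma'}\le(1-m/\overline M)^{\gamma'-\gamma}<1 .
$$
By continuity we can fix $\varepsilon\in(0,m)$ such that
$$
(q(\alpha)+\varepsilon)\Big(1-\frac{m-\varepsilon}\alpha\Big)^{\gamma'}\le1\qquad\text{for }\alpha\in[m-\varepsilon/2,\overline M]. \tag{10}
$$
If $\kappa_e<2$, we also arrange that $q+\varepsilon<1$ on this interval.

Take $\tau$ from Lemma 1, and $r\le r_0$ with $Lr\le\tau\min\{1,m/2\}$. By A2, $u^*$ is the only zero of $\mathcal G$ in the ball of radius $r$. We may therefore assume that the algorithm has not stopped. For $1\le j<k$, A2 gives $\|\mathcal Y_{j-1}-\mathcal A\mathcal S_{j-1}\|\le Lr\|\mathcal S_{j-1}\|$. Hence
$$
m-\tau\le\frac{(\mathcal A\mathcal S_{j-1},\mathcal S_{j-1})}{\|\mathcal S_{j-1}\|^2}-\tau\le\alpha_j^{BB1}\le\alpha_j^{BB2}\le\frac{(M+\tau)^2}{m-\tau}\le\overline M. \tag{11}
$$
Thus Lemma 1 applies with $\mathcal B=\mathcal A$ and $\Theta_j=I$. This proves the first estimate in (9), with $\Pi_k\le(1-(m-\varepsilon)/\overline M)^k$.

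Next, we have
$$
e_{j+1}=(1-a/\alpha_j)e_j-(\mathcal Te_j+\mathcal N(e_j))/\alpha_j.
$$
Apply (2) to the first term, and A4($s$) with Young's inequality to the others. After decreasing $r$ we obtain
$$
|e_{j+1}|_s\le(q(\alpha_j)+\varepsilon)|e_j|_s+C\|e_j\|. \tag{12}
$$
By (10), $\Pi_{j+1}^{\gamma'}|e_{j+1}|_s\le\Pi_j^{\gamma'}|e_j|_s+C\|e_j\|$. The last term decays geometrically, so summation gives the second estimate in (9).

If $\kappa_e<2$, then (12) is a contraction with a geometrically decaying source. This gives the last assertion after enlarging $\theta<1$. ∎

**Proof of Theorem 1.** In case (b), the number $\vartheta$ in (3) satisfies $\vartheta(1+\gamma)<1$. Choose $\gamma'>\gamma$ with $\vartheta(1+\gamma')<1$. As long as $\|e_j\|_\infty\le r$ for $j<k$, estimates (3) and (9) give
$$
\|e_k\|_\infty\le C\,\Pi_k^{1-\vartheta(1+\gamma')}|e_0|_s .
$$
This is a bound of the form (4). In case (a), Lemma 2 gives such a bound directly. If $C\zeta\le r$, induction shows that it holds for every $k$. ∎

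### 2.3 Box Constraints

Let $P$ be the pointwise projection onto an interval $[\underline u,\overline u]$. We replace Step 2 by $u_{k+1}=P(u_k-\mathcal G_k/\alpha_k)$, and stop only when $u_{k+1}=u_k$. We also put $\alpha_1:=\alpha_0$, since the first displacement may point in a direction of negative curvature. Started far from the solution, projected BB iterations can cycle [7].

Let $u^*$ be stationary, that is, $u^*=P(u^*-t\mathcal G(u^*))$ for all $t>0$. Let $\Omega_0:=\{\underline u<u^*<\overline u\}$.

**Theorem 2.** *Let A1 and A2 hold, and let $\mathcal G(u^*)\ne0$ almost everywhere outside $\Omega_0$. In place of A3, suppose that for some $m>0$*
$$
m\le a\le\mu<2m,\qquad(\mathcal Av,v)\ge m\|v\|^2\quad\text{for all $v$ vanishing outside }\Omega_0 .
$$
*Then the conclusion of Theorem 1 holds with $s=0$ for the projected method.*

*Proof.* Choose $\overline M,\varepsilon,\tau$ as in the proof of Lemma 2 for the case $\mu<2m$. For $\delta>0$ let
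$$
\Omega_A:=\{|\mathcal G(u^*)|>\delta\},\qquad\Omega_F:=\{\underline u+\delta<u^*<\overline u-\delta\},
$$
and let $\Gamma$ be the rest of $\Omega$. Denote the indicator functions of these sets by $\mathbf 1_A,\mathbf 1_F,\mathbf 1_\Gamma$. The measure of $\Gamma$ tends to zero with $\delta$. Since $\mathcal T$ is compact, so does $\|\mathbf 1_\Gamma\mathcal T\|$.

The operator $\mathcal B:=a+\mathbf 1_F\mathcal T\mathbf 1_F$ satisfies $m\le\mathcal B\le M$. If $v$ vanishes on $\Omega_A$, then
$$
\|(1-\mathbf 1_A)(\mathcal A-\mathcal B)v\|\le2\|\mathbf 1_\Gamma\mathcal T\|\,\|v\|. \tag{13}
$$
The scalar projection is monotone and nonexpansive. Hence
$$
e_{k+1}=\Theta_k\big(e_k-(\mathcal Ae_k+\mathcal N(e_k))/\alpha_k\big)
$$
with a measurable function $0\le\Theta_k\le1$.

Suppose that $\alpha_k\in[m-\tau,\overline M]$ and $\|e_k\|_\infty\le r$, with $r$ small in terms of $\delta$. Then we can take $\Theta_k=0$ on $\Omega_A$ and $\Theta_k=1$ on $\Omega_F$. In particular, $\Theta_k$ commutes with $\mathcal B$, and $e_{k+1}$ vanishes on $\Omega_A$.

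Now choose first $\delta$ and then $r$ small, and argue by induction while the errors stay in the ball of radius $r$. By (13) and A2, condition (5) holds for $k\ge1$, and (11) holds for $j\ge2$ with $\mathcal B$ in place of $\mathcal A$. If the method stops, then $e_k=e_{k+1}$ vanishes on $\Omega_A$ and (5) gives $\|\mathcal De_k\|\le\tau\|e_k\|$, with $\mathcal D$ as in Lemma 1. As $\tau<m/\overline M$, this forces $e_k=0$.

Lemma 1, applied to $e_1,e_2,\dots$, now gives geometric decay in $L^2$. Since $0\le\Theta_k\le1$, inequality (12) remains true for $s=0$. We conclude as in case (a) of Theorem 1. ∎

**Remark 1.** Condition (6) is preserved when $\alpha_k$ is increased. Suppose that every $\alpha_k$ is replaced by $\max\{\alpha_k,\underline\alpha\}$ with $\mu/2<\underline\alpha\le\mu$. Since $q<1$ on $[\underline\alpha,\overline M]$, Theorems 1(a) and 2 then hold without the condition $\mu<2m$. This safeguard depends only on the multiplier $a$.

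### 2.4 Instability

We begin with an example that shows the mechanism.

**Example 1.** Let $\Omega=(0,3)$, and let $a$ take the values $1,3,20$ on the three unit intervals. Let $\mathcal F(u)=\int a\Psi(u)\,dx$, where $\Psi$ is smooth, $\Psi'(u)=u$ for $|u|\le1$, and $\Psi'(u)=0$ for $|u|\ge2$. Then A1–A3 hold at $u^*=0$.

Take $\alpha_0=2$. Let $u_0$ equal $\zeta$ on $(0,1)$, $\zeta/3$ on $(1,2)$, $9^{-N}/2$ on $(2,2+\delta)$, and zero elsewhere, where $0<\zeta<1$. For $\delta=0$, every BB1 step-size equals $2$. For small $\delta>0$, the first $N+1$ steps therefore multiply the peak by approximately $-9$ each. Its modulus is then close to $4.5$, and it never moves again. Thus $\|u_0\|_\infty$ is arbitrarily small, but $u_k$ does not converge to $u^*$, even in $L^2$.

In general, the constant pieces must be replaced by regular functions with narrow spectral support. The next lemma provides them.

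**Lemma 3.** *Let A1, A3 and A4($s$) hold, and let $\mathcal I:=[0,M+1]$. There are $C$ and $J$ such that $|f(\mathcal A)v|_s\le C\|f\|_{C^J(\mathcal I)}|v|_s$ for all $f\in C^\infty(\mathcal I)$ and $v\in\mathcal W^s$.*

*Proof.* We complexify the spaces. The operator $\mathcal A$ is bounded on $\mathcal W^s$, and
$$
\exp(it\mathcal A)v=\exp(ita)v+i\int_0^t\exp(i(t-t')a)\,\mathcal T\exp(it'\mathcal A)v\,dt' .
$$
Multiplication by $\exp(ita)$ has norm at most $C(1+|t|)^{s+1}$ on $\mathcal W^s$, and $\exp(it\mathcal A)$ is unitary on $L^2$. Let $|v|_s=1$ and $\Phi(t):=\sup_{|t'|\le t}|\exp(it'\mathcal A)v|_s\ge1$. By A4($s$),
$$
\Phi(t)\le C(1+t)^{s+2}\Phi(t)^{1-\nu}.
$$
Hence $\Phi$ grows at most polynomially. Multiply $f$ by a fixed smooth cutoff that is supported in $\mathcal I$ and equals one near $\sigma(\mathcal A)$. Fourier inversion now gives the claim. ∎

In particular, let $\chi$ be smooth and nonzero at some point of $\sigma(\mathcal A)$. Since $\mathcal W^s$ is dense in $L^2$, there is $v\in\mathcal W^s$ with $0\ne\chi(\mathcal A)v\in\mathcal W^s$.

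**Theorem 3.** *Let A1–A3 and (S) hold. There is $r>0$ with the following property. For every $\alpha_0\in[m,M]\setminus\{\mu\}$ there are initial errors, arbitrarily small in $L^\infty$, such that $\|e_k\|_\infty>r$ for some $k$, whichever choices are made in Step 3.*

*Proof.* Fix $\lambda\in(m,\mu/2)$ and put $g:=\mu/\lambda-1>1$. Choose $r\le r_0$ with
$$
\frac{8Lrg}{m(g-1)}\le\frac18.
$$
Let $b>0$ be small, and choose $N$ with $b|1-\mu/\alpha_0|g^{N-1}\ge2r$.

Let $v\in L^\infty$ be a sum of $N+1$ nonzero functions $\chi_i(\mathcal A)v_i$, where the $\chi_i$ have disjoint supports in $(m,\lambda)$. No nonzero polynomial in $\mathcal A$ of degree at most $N$ annihilates $v$. Let $\xi_\delta$ be the indicator of a set of positive measure at most $\delta^4$ on which $a>\mu-\delta$. We take $e_0:=\delta v+b\xi_\delta$.

Fix one of the finitely many sequences of choices for the first $N$ steps. Let $\hat v_k,\hat\alpha_k$ be generated with these choices from $v$ and $\alpha_0$ for the linear gradient $\mathcal A$. Then $\hat v_k\ne0$ and $\hat\alpha_k\in[m,\lambda]$ for $1\le k\le N$.

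Suppose that $\|e_k\|_\infty\le r$ for all $k\le N$ along a sequence $\delta\to0$. By A2,
$$
\|\mathcal N(e_k)\|\le Lr\|e_k-\delta\hat v_k\|+O(\delta^2).
$$
Induction on $k$ shows that $e_k/\delta\to\hat v_k$ in $L^2$ and $\alpha_k\to\hat\alpha_k$. Hence $\|\mathcal Te_k\|_\infty\to0$ by A1. Put
$$
b_k:=b\prod_{j<k}(1-\mu/\hat\alpha_j),\qquad d_k:=\limsup_{\delta\to0}\frac{\|e_k-b_k\xi_\delta\|_\infty}{|b_k|}.
$$
For small $b$ we have $d_1\le Lb/|\alpha_0-\mu|\le1/8$. For $k\ge1$ we have $\|1-a/\hat\alpha_k\|_\infty=|b_{k+1}/b_k|\ge g$, and therefore
$$
d_{k+1}\le d_k+(L/m)(1+d_k)^2|b_k|.
$$
Let $n\le N$ be the first index with $|b_n|\ge2r$. Then $\sum_{1\le k<n}|b_k|\le2rg/(g-1)$, and induction gives $d_n\le1/4$. Thus $\liminf\|e_n\|_\infty\ge3r/2$, a contradiction. ∎

We turn to the exact exponent. Let $\lambda_1<\lambda_2$ be points of $\sigma(\mathcal A)$ with $\lambda_1+\lambda_2<\mu$, and put
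$$
\rho:=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}<1,\qquad g:=\frac{2\mu}{\lambda_1+\lambda_2}-1>1 . \tag{14}
$$
Under (S), let $t_*\in(2/\kappa_e,1)$ be a maximizer in (1). We can then choose
$$
\lambda_1=m,\quad\lambda_2=\frac{2m}{t_*}-m,\qquad\text{for which}\quad\frac{\log g}{\log(1/\rho)}=\gamma . \tag{15}
$$

**Theorem 4.** *Let A1–A3 and A4($s$) hold, let $\lambda_1,\lambda_2$ be as in (14), and suppose that*
$$
0<s<\frac d2\,\frac{\log g}{\log(1/\rho)} .
$$
*Under (S), every non-integer $s\in(0,d\gamma/2)$ satisfies this inequality for the choice (15). Fix either pure rule. Then there is $r>0$ such that, for every $\zeta>0$, there are $u_0$, $\alpha_0\in[m,M]$ and $N$ with*
$$
|e_0|_s\le\zeta,\qquad\|e_N\|_\infty>r,
$$
$$
\mathcal F(u_{k+1})\le\mathcal F(u_k)-\frac{\|\mathcal G_k\|^2}{4\alpha_k}\qquad(0\le k<N). \tag{16}
$$

The theorem follows from the next proposition, which is proved in the Appendix. It shows that a peak can be amplified by almost $g^N$, provided that it stays hidden in $L^2$ behind a component that decays like $\rho^k$.

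**Proposition 1.** *Let A1–A3 and A4($s$) hold with $s>0$, let $\lambda_1,\lambda_2$ be as in (14), and fix a pure rule. There is $\bar r>0$ such that, for all $r\in(0,\bar r]$ and $\omega>1$, there are $\zeta_0,N_0,C>0$ with the following property.*

*Let $0<\zeta\le\zeta_0$ and $N\ge N_0$. Let $\xi\in\mathcal W^s$ take the value $1$ at a point where $a=\mu$, and let*
$$
\|\xi\|_\infty=1,\qquad\|\xi\|\le\zeta(\rho\omega^{-3})^N . \tag{17}
$$
*Then there are $u_0$ and $\alpha_0\in(\lambda_1,\lambda_2)$ such that (16) holds and*
$$
|e_0|_s\le C\zeta+C(g/\omega)^{-N}|\xi|_s,\qquad\|e_N\|_\infty>r . \tag{18}
$$

**Proof of Theorem 4.** Choose $\omega>1$ with $(g/\omega)(\rho\omega^{-3})^{2s/d}>1$. Let $x_0\in\overline\Omega$ satisfy $a(x_0)=\mu$. Put $\xi(x):=\chi((x-x_0)/\delta)$, where $\chi\in C_c^\infty(\mathbb R^d)$ and $0\le\chi\le\chi(0)=1$. For $\delta\le1$,
$$
\|\xi\|\le C_1\delta^{d/2},\qquad|\xi|_s\le C_1\delta^{-s}.
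$$
Given $\zeta\le\zeta_0$, define $\delta$ by $C_1\delta^{d/2}=\zeta(\rho\omega^{-3})^N$. Then $(g/\omega)^{-N}|\xi|_s\to0$ as $N\to\infty$. For large $N$, (18) gives $|e_0|_s\le2C\zeta$. Since $\zeta$ is arbitrary, the theorem follows. ∎

**Remark 2.** By (16), a monotone or nonmonotone Armijo test with constant at most $1/4$ accepts all these steps. A line search of the kind used in [15] therefore does not remove the instability.

## 3 Mesh Independence Principle

For $h>0$, partition $\Omega$ into cells of diameter at most $h$ and measure at least $c_0h^d$, with $c_0>0$ fixed. Let $\mathcal H^h\subset L^2$ consist of the cellwise constant functions, and let $\mathbb Q^h$ be the orthogonal projection onto $\mathcal H^h$. We apply Algorithm 1 to discrete gradients with values in $\mathcal H^h$ and zeros $u^{*h}\in\mathcal H^h$. We write
$$
\mathcal G^h(u^{*h}+e)=\mathcal A^he+\mathcal N^h(e),\qquad\mathcal A^h=a^h+\mathcal T^h,
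$$
and make the following assumptions.

- **A5:** $a^h\in\mathcal H^h$, $\mathcal T^h$ is self-adjoint on $\mathcal H^h$, and the inequalities in A1 and A2 hold on $\mathcal H^h$ with $L,\nu,r_0$ independent of $h$.
- **A6:** As $h\to0$, we have $\|a^h-a\|_\infty\to0$, and $\mathcal T^h\mathbb Q^h\to\mathcal T$ in the operator norm of $L^2$.

For $0<r\le r_0$, the *radius of stable convergence* $\zeta_h(r)$ is the supremum of all $\zeta$ with the following property. Whenever $\|u_0^h-u^{*h}\|_\infty\le\zeta$ and $\alpha_0\in[m,M]$, and for all choices in Step 3, the iterates are well defined, stay within $L^\infty$-distance $r$ of $u^{*h}$, and converge to $u^{*h}$.

**Theorem 5.** *Let A1–A3, A5 and A6 hold, and put $p_*:=\dfrac d2\,\dfrac\gamma{1+\gamma}$.*

*(a) If $\kappa_e<2$, then Theorem 1(a) holds for the discrete problems with constants independent of small $h$. In particular, $\liminf_{h\to0}\zeta_h(r)>0$.*

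*(b) For every $r$ and every $p>p_*$, we have $\zeta_h(r)\ge h^p$ for all small $h$.*

*(c) If (S) holds, then for every sufficiently small $r$,*
$$
\lim_{h\to0}\frac{\log\zeta_h(r)}{\log h}=p_*>0 .
$$
*This remains true if only one of the pure rules is admitted.*

*Proof.* The operator $a^h+\mathcal T^h\mathbb Q^h$ on $L^2$ converges to $\mathcal A$ in norm, and its restriction to the invariant subspace $\mathcal H^h$ is $\mathcal A^h$. Hence
$$
m-o(1)\le\mathcal A^h\le M+o(1),\qquad m-o(1)\le a^h\le\mu+o(1).
$$
For $s=0$, the proof of Lemma 2 uses only such bounds and the constants $L,\nu,r_0,|\Omega|$. Since $\gamma$ is continuous, that lemma holds uniformly for small $h$. This proves (a).

For (b), choose $\vartheta\in(0,1)$ and $\gamma'>\gamma$ with $\vartheta(1+\gamma')<1$ and $d(1-\vartheta)/2<p$. On $\mathcal H^h$ we have $\|v\|_\infty\le Ch^{-d/2}\|v\|$. As long as the previous errors lie in the ball of Lemma 2, (9) gives
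$$
\|e_k\|_\infty\le C\big(h^{-d/2}\|e_k\|\big)^{1-\vartheta}\|e_k\|_\infty^\vartheta\le Ch^{-d(1-\vartheta)/2}\,\Pi_k^{1-\vartheta(1+\gamma')}\|e_0\|_\infty .
$$
For $\|e_0\|_\infty\le h^p$ and small $h$, assertion (b) follows by induction.

For (c), choose $\lambda_1,\lambda_2$ by (15). Appendix A.2 shows that (18) holds for the discrete problems with $s=0$ and with constants independent of small $h$. Let $\xi$ be the indicator of a cell on which $a^h$ is maximal, so that $\|\xi\|\le C_1h^{d/2}$. Let $N$ be the largest integer with
$$
C_1h^{d/2}\le\big(\rho/(g\omega^2)\big)^N,
$$
and put $\zeta:=(g/\omega)^{-N}$, where $1<\omega<g$. Then (17) holds, and (18) gives $\zeta_h(r)\le2C(g/\omega)^{-N}$ for small $h$. Consequently,
$$
\liminf_{h\to0}\frac{\log\zeta_h(r)}{\log h}\ge\frac d2\,\frac{\log(g/\omega)}{\log(g\omega^2/\rho)} .
$$
The right-hand side tends to $p_*$ as $\omega\downarrow1$, and $\bar r$ does not depend on $\omega$. Together with (b), this proves (c). ∎

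**Remark 3.** The principle in [3,4] compares iteration counts for fixed initial data and a fixed tolerance. Theorem 5 concerns the size of the set of safe initial data. It shows, for example, that an initial error of order $h$ in $L^\infty$ is safe on fine meshes whenever $p_*<1$. This is always the case for $d\le2$. For $d=3$ it means $\gamma<2$. If $d=3$, $\gamma>2$ and (S) holds, errors of order $h$ can be amplified to order one.

## 4 Application to Problems with PDEs

### 4.1 Optimal Control of a Semilinear Elliptic Equation

#### 4.1.1 Continuous Problem

Consider
$$
\mathcal F(u)=\tfrac12\|y-y_d\|^2+\int_\Omega\phi(x,u)\,dx,\qquad-\Delta y+f(x,y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .
$$
The data are $C^\infty$ up to the boundary, $f_y\ge0$, and $\phi_{uu}\ge c>0$. As in [18, Chap. 4], $\mathcal G(u)=\phi_u(\cdot,u)+p$, where
$$
p=R_u(y-y_d),\qquad R_u:=(-\Delta+f_y(\cdot,y))^{-1}
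$$
with Dirichlet boundary conditions. Moreover,
$$
\mathcal G'(u)=\phi_{uu}(\cdot,u)+\mathcal T_u,\qquad\mathcal T_u=R_u\big(1-f_{yy}(\cdot,y)p\big)R_u .
$$

We verify the assumptions, using standard elliptic estimates [9]. The operator $R_u$ is compact on $L^2$ and maps $L^q$ into $L^\infty$ for $q>\max\{2,d/2\}$. Hölder's inequality gives A1 with $\nu=2/q$. The map $u\mapsto(y,p)$ is locally Lipschitz in $L^\infty$. By the resolvent identity, $\mathcal G'$ is then locally Lipschitz from $L^\infty$ into the bounded operators on $L^2$ and on $L^\infty$. This gives A2 at every $u^*\in L^\infty$.

Now let $u^*$ satisfy the first- and second-order conditions A3. Solving $\phi_u(x,u^*)=-p^*$ for $u^*$ and bootstrapping shows that $u^*,y^*,p^*$ are smooth. Let $s>0$ be non-integer. The Schauder estimates give $|\mathcal Tv|_s\le C|v|_{s'}$ for some $s'<s$, and interpolation yields the first bound in A4($s$).

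For the second bound we use Moser's inequality [10, Appendix A]. If $Z(x,v)$ is smooth and vanishes to second order at $v=0$, then
$$
|Z(\cdot,v)|_s\le C\|v\|_\infty|v|_s\qquad\text{for }\|v\|_\infty\le1 . \tag{19}
$$
The increments $\delta y,\delta p$ caused by $e\in\mathcal W^s$ belong to $\mathcal W^s$ and are $O(\|e\|_\infty)$ in $L^\infty$. They satisfy
$$
\delta y=R_{u^*}\big(e-Z_1(\cdot,\delta y)\big),\qquad
\delta p=R_{u^*}\big((1-f_{yy}(\cdot,y^*)p^*)\delta y-Z_2(\cdot,\delta y,\delta p)\big),
$$
with $Z_1,Z_2$ as in (19). For small $r_0$ the terms $Z_i$ can be absorbed, so that $|\delta y|_s+|\delta p|_s\le C|e|_s$. Inserting this bound again gives $|\delta p-\mathcal Te|_s\le C\|e\|_\infty|e|_s$. Applying (19) to the Taylor remainder of $\phi_u$ completes the proof of A4($s$).

If the state equation is linear, then $\mathcal T\ge0$. Hence $[m,\mu]=a(\overline\Omega)\subset\sigma(\mathcal A)$ and
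$$
\kappa_e=\frac{\max\phi_{uu}(x,u^*(x))}{\min\phi_{uu}(x,u^*(x))}.
$$
Two cases illustrate the results.

- For $\phi=\beta u^2/2$ we have $\kappa_e=1$. Theorem 1(a) applies for every $\beta>0$, and so does Theorem 2 under strict complementarity.
- For $\phi=\beta u^2/2+u^4/4$, the control $u^*$ vanishes on $\partial\Omega$, and $\kappa_e=1+3\|u^*\|_\infty^2/\beta$. This problem is strongly convex. Nevertheless, Theorems 3 and 4 apply as soon as $3\|u^*\|_\infty^2>\beta$.

#### 4.1.2 Discretized Problem

We discretize the control and keep the exact state equation, so that $\mathcal G^h=\mathbb Q^h\mathcal G$ on $\mathcal H^h$. The operator $\mathbb Q^h\mathcal A$ on $\mathcal H^h$ has an inverse of norm at most $1/m$ in $L^2$. If $\mathbb Q^h\mathcal Av=w$, then
$$
v=(\mathbb Q^ha)^{-1}(w-\mathbb Q^h\mathcal Tv).
$$
By A1 and Young's inequality, the inverse is therefore uniformly bounded in $L^\infty$ as well.

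Since $\|\mathbb Q^hu^*-u^*\|_\infty\le Ch$, A2 and the contraction principle give a zero $u^{*h}$ of $\mathcal G^h$ with $\|u^{*h}-u^*\|_\infty\le Ch$. At this zero,
$$
a^h=\mathbb Q^h\phi_{uu}(\cdot,u^{*h}),\qquad\mathcal T^h=\mathbb Q^h\mathcal T_{u^{*h}} .
$$
The projection $\mathbb Q^h$ is nonexpansive in $L^2$ and in $L^\infty$, which gives A5. It converges strongly to the identity and $\mathcal T$ is compact, which gives A6. Thus Theorem 5 applies.

### 4.2 Quasilinear Energies

The BB-method is also used for periodic cell problems in homogenization [16]. On the torus $\mathbb T^d$, let $\mathcal H:=\{\nabla y:y\in H^1(\mathbb T^d)\}$ carry the $L^2$ inner product, and let $\mathbb P$ be the orthogonal projection onto $\mathcal H$. For smooth $W$, the functional $\mathcal F(u)=\int W(x,u)\,dx$ has the gradient $\mathcal G(u)=\mathbb PW_u(\cdot,u)$ at bounded $u\in\mathcal H$. Its Hessian is in general not of the form A1, but the same exponent appears.

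**Theorem 6.** *Let $u^*\in\mathcal H$ be a smooth stationary point with $0<m\le W_{uu}(x,u^*(x))\le\mu$. Put $M:=\mu$ and $\gamma:=\gamma(\mu/m)$. If $s>\frac d2(1+\gamma)$, then the conclusion of Theorem 1 holds with the Sobolev norm $\|\cdot\|_{H^s}$ in place of $|\cdot|_s$. For any $\mu>2m$ there is such a problem for which it fails whenever $0\le s<\frac d2(1+\gamma)$.*

*Proof.* Let $a:=W_{uu}(\cdot,u^*)$. The Hessian $\mathcal A=\mathbb Pa$ satisfies $m\le\mathcal A\le\mu$ on $\mathcal H$, and A2 holds for $p=2$. The projection $\mathbb P$ is a Fourier multiplier of norm one on $H^s$.

For smooth $b$, inequality (2) holds in $H^s$, because the commutator of $b$ with $(1-\Delta)^{s/2}$ has order $s-1$. Inequality (19) holds in $H^s$ as well [17, Chap. 13]. This gives (12), and the proof of Lemma 2 uses nothing else. Finally, (3) holds in $H^s$ with $\vartheta=d/(2s)$, and $\vartheta(1+\gamma)<1$. The first assertion follows as in Theorem 1.

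For the second assertion, take $\lambda_1,\lambda_2$ from (15) and $W=a(x)|u|^2/2$. Here $a$ is smooth, lies between $m$ and $\mu$, and equals $\lambda_1,\lambda_2,\mu$ on three disjoint balls. The gradient of a test function supported in one of these balls is an eigenvector of $\mathcal A$.

In Appendix A.1, use such eigenvectors for $\chi_1(\mathcal A)v_1$, $\chi_2(\mathcal A)v_2$ and $\xi$. Set $z_k=0$ and $w_k=b_0p_{0,k}(\mu)\xi$. Steps 3 and 4 are then unnecessary, and Steps 5 and 6 give (18) in $H^s$. A rescaled $\xi$ of width $\delta$ and height one satisfies $\|\xi\|\le C\delta^{d/2}$ and $\|\xi\|_{H^s}\le C\delta^{d/2-s}$. The proof of Theorem 4 now applies with $s-d/2$ in place of $s$. ∎

## A Appendix

### A.1 Proof of Proposition 1

We construct the error in the form $e_k=c_k+z_k+w_k$. The part $c_k$ has spectral support near $\lambda_1,\lambda_2$ and determines the step-sizes. The part $z_k$ compensates for the nonlinear terms generated by $c_k$. The part $w_k$ is the peak. All three parts and the step-sizes are obtained from one fixed point.

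**Step 1: Constants.** Put $\bar\alpha:=(\lambda_1+\lambda_2)/2$ and $D:=(\lambda_2-\lambda_1)/2$. Choose $\bar r\le r_0/5$ with
$$
5L\bar r\le\frac m8,\qquad\frac{4L\bar r}{m(\sqrt g-1)}\le\frac1{32}. \tag{20}
$$
We also require that a gradient step with $\alpha\ge m$ maps the $L^\infty$-ball of radius $5\bar r$ about $u^*$ into the ball of radius $r_0$.

The assertion becomes stronger when $\omega$ decreases, and $\sigma(\mathcal A)$ is discrete above $\mu$. We may therefore assume
$$
\rho\omega^3<1,\qquad\omega^2<g,\qquad\lambda^\sharp:=\bar\alpha+\omega(\mu-\bar\alpha)\notin\sigma(\mathcal A).
$$
Put $\rho_\pm:=\rho\omega^{\pm1}$ and fix $\rho_0\in(\rho_+^2,\rho_-)$. Choose $\chi_0\in C_c^\infty(\mathbb R)$ and $\eta>0$, with $\eta\le\frac14\min\{1,D,\lambda_1\}$ and $D\eta\le m/8$, such that the following hold for all $|\alpha-\bar\alpha|\le D\eta$ and $\lambda\in\mathcal I$:

- (i) $|1-\lambda/\alpha|<\rho_-$ on $\operatorname{supp}\chi_0$, and $|1-\lambda/\alpha|>\rho_0$ on $\operatorname{supp}(1-\chi_0)$;
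- (ii) $\rho_-<|1-\lambda/\alpha|<\rho_+$ if $|\lambda-\lambda_i|\le\eta$ for $i=1$ or $i=2$;
- (iii) $\mu/\alpha-1>g/\omega$, and $\alpha+\omega(\mu-\alpha)\notin\sigma(\mathcal A)$.

Let $\eta'\le\eta$ be a small multiple of $\eta$, to be fixed in Step 5. Put $n=2$ for BB1 and $n=3$ for BB2. For $i=1,2$, choose a smooth $\chi_i$ supported in $[\lambda_i-\eta',\lambda_i+\eta']$, and $v_i\in\mathcal W^s$, such that
$$
\lambda_i^{n/2}\|\chi_i(\mathcal A)v_i\|=1 . \tag{21}
$$

Let $E$ be the spectral projection of $\mathcal A$ for $(\lambda^\sharp,\infty)$. It has finite rank, and $E\mathcal W^s\subset\mathcal W^s$ by Lemma 3. By density its range lies in $\mathcal W^s$, so
$$
|Ev|_s\le C\|v\|. \tag{22}
$$
From now on, $C$ may depend on these choices and on $r$. It does not depend on $\zeta$, $N$, $\xi$ or the unknowns below. We decrease $\zeta_0\le1$ and increase $N_0$ finitely many times.

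**Step 2: The unknowns.** For $0\le k\le N$, the unknowns are $X_k=(\ell_k,t_k)\in[-\eta,\eta]^2$ and $z_k,\tilde w_k\in\mathcal W^s$, subject to
$$
|z_k|_s\le\zeta^{3/2}\rho_-^k,\qquad\|\tilde w_k\|\le2\omega^k\|\xi\|,\qquad\|\tilde w_k\|_\infty\le2,\qquad|\tilde w_k|_s\le R_k . \tag{23}
$$
The radii $R_k$ are fixed in Step 4. By the Arzelà–Ascoli theorem, these conditions define a nonempty compact convex set $\mathcal K\subset\mathbb R^{2N+2}\times(L^2)^{2N+2}$.

To a point of $\mathcal K$ we associate
$$
\alpha_k:=\bar\alpha+D\tanh t_k,\qquad p_{j,k}(\lambda):=\prod_{i=j}^{k-1}\Big(1-\frac\lambda{\alpha_i}\Big),\qquad b_k:=\frac{2r}{|p_{k,N}(\mu)|},
$$
$$
c_k^1:=\zeta\,(\chi_1p_{0,k})(\mathcal A)v_1,\qquad c_k^2:=\zeta\exp(\ell_0)\,(\chi_2p_{0,k})(\mathcal A)v_2 .
$$
We set $c_k:=c_k^1+c_k^2$, $w_k:=b_k\tilde w_k$ and $e_k:=c_k+z_k+w_k$.

The inequalities in (i) and (ii) are strict on compact sets. They therefore absorb the polynomial factors in $k-j$ that arise when $p_{j,k}^{\pm1}$ is differentiated $J$ times. Lemma 3 gives, in the operator norm of $\mathcal W^s$,
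$$
\|(\chi_0p_{j,k})(\mathcal A)\|\le C\rho_-^{k-j},\qquad\Big\|\frac{1-\chi_0}{p_{j,k}}(\mathcal A)\Big\|\le C\rho_0^{-(k-j)} . \tag{24}
$$
In the same way, and by the spectral theorem,
$$
|c_k|_s\le C\zeta\rho_+^k,\qquad\|c_k\|\ge C^{-1}\zeta\rho_-^k . \tag{25}
$$
By (iii), $b_{k+1}/b_k\ge g/\omega\ge\sqrt g$, and $b_N=2r$. For small $\zeta_0$ we have $\|c_k+z_k\|_\infty\le r/4$, and hence $\|e_k\|_\infty\le5r$. By (17) and (23),
$$
\|w_k\|\le2b_k\zeta\rho_-^N\omega^{-N}. \tag{26}
$$
Consequently,
$$
\|e_k-c_k\|\le C\delta\|c_k\|,\qquad\delta:=\zeta^{1/2}+\omega^{-N}. \tag{27}
$$
We now define a map $(X,z,\tilde w)\mapsto(X',z',\tilde w')$ on $\mathcal K$.

**Step 3: The correction $z'$.** Let $f_j:=-\mathcal N(c_j+z_j)/\alpha_j$. By A4($s$) and (25), $|f_j|_s\le C\zeta^2\rho_+^{2j}$. Define
$$
z_k':=\sum_{j<k}(\chi_0p_{j+1,k})(\mathcal A)f_j-\sum_{j=k}^{N-1}\frac{1-\chi_0}{p_{k,j+1}}(\mathcal A)f_j .
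$$
Then
$$
z'_{k+1}=(I-\mathcal A/\alpha_k)z_k'+f_k . \tag{28}
$$
Since $\rho_+^2<\rho_0<\rho_-$, estimate (24) gives $|z_k'|_s\le C\zeta^2\rho_-^k\le\zeta^{3/2}\rho_-^k$.

**Step 4: The peak $w'$.** Let $\varphi_j:=-(\mathcal N(e_j)-\mathcal N(c_j+z_j))/\alpha_j$. By A2, for $p\in\{2,\infty\}$,
$$
\|\varphi_j\|_p\le\Lambda_j\|w_j\|_p,\qquad\Lambda_j:=\frac Lm\big(\|c_j+z_j\|_\infty+2b_j\big).
$$
By (20) and (25), $\sum_{j<N}\Lambda_j\le1/32+C\zeta\le1/16$.

Let $w'$ be the solution of
$$
w'_{k+1}=(I-\mathcal A/\alpha_k)w_k'+\varphi_k,\qquad(I-E)w_0'=b_0(I-E)\xi,\qquad Ew_N'=0, \tag{29}
$$
and put $\tilde w_k':=w_k'/b_k$. By (iii), the spectrum of $\mathcal A$ on $\ker E$ satisfies $|1-\lambda/\alpha_k|\le\omega b_{k+1}/b_k$. On the range of $E$ the reverse inequality holds. Solving forward on $\ker E$ and backward on the range of $E$, we obtain
$$
\|w_k'\|\le b_k\omega^k\Big(\|\xi\|+\sum_{j<N}\frac{\|\varphi_j\|}{b_{j+1}\omega^{j+1}}\Big)\le2b_k\omega^k\|\xi\| .
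$$
This is the second bound in (23), so (26) also holds for $w'$. The function $w_0'-b_0\xi$ lies in the range of $E$, and (22) gives
$$
|w_0'-b_0\xi|_s\le Cb_0\|\xi\| . \tag{30}
$$

Next we prove by induction that
$$
\|w_k'-b_0p_{0,k}(a)\xi\|_\infty\le b_k/4 . \tag{31}
$$
Note that $\|1-a/\alpha_j\|_\infty=b_{j+1}/b_j$ and $\|b_0p_{0,k}(a)\xi\|_\infty=b_k$. If (31) holds for the indices $j<k$, then $\|w_j'\|_\infty\le2b_j$. By A1 and (26), $\|\mathcal Tw_j'\|_\infty\le2Lb_j\rho^{\nu N}$. We treat $\mathcal Tw_j'$ as a source term in (29) and use (30). This bounds the left-hand side of (31) by
$$
b_k\Big(C\|\xi\|+CN\rho^{\nu N}+2\sum_{j<N}\Lambda_j\Big),
$$
which is at most $b_k/4$ for large $N_0$. Thus (31) holds, and with it the third bound in (23).

Finally, (30), (29) and A4($s$) give
$$
|\tilde w_0'|_s\le|\xi|_s+C,\qquad|\tilde w'_{k+1}|_s\le C_N\big(1+|\tilde w_k'|_s+|\tilde w_k|_s\big),
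$$
where $C_N$ may depend on $N$ but not on the radii. The last bound in (23) is therefore preserved if $R_0:=|\xi|_s+C$ and $R_{k+1}:=C_N(1+2R_k)$.

**Step 5: The step-sizes.** For $k<N$ let $e_k^+:=e_k-\mathcal G(u^*+e_k)/\alpha_k$, and put
$$
\mathcal S:=e_k^+-e_k,\qquad\mathcal Y:=\mathcal G(u^*+e_k^+)-\mathcal G(u^*+e_k).
$$
For $\|v\|_\infty\le r_0$, A2 and (25) imply
$$
\|\mathcal G(u^*+v)-\mathcal Ac_j\|\le C\big(\|v-c_j\|+\zeta\|c_j\|\big).
$$
Apply this first with $(v,j)=(e_k,k)$, using (27), and then with $(v,j)=(e_k^+,k+1)$. We find
$$
\|\mathcal S+\mathcal Ac_k/\alpha_k\|+\|\mathcal Y+\mathcal A^2c_k/\alpha_k\|\le C\delta\|c_k\| .
$$
For small $\delta$, the chosen BB quotient $Q_k$ of $\mathcal S$ and $\mathcal Y$ is therefore well defined. It differs from $(\mathcal A^{n+1}c_k,c_k)/(\mathcal A^nc_k,c_k)$ by at most $C\delta$.

Put
$$
\hat\ell_k:=\log\frac{\lambda_2^{n/2}\|c_k^2\|}{\lambda_1^{n/2}\|c_k^1\|},
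$$
so that $\hat\ell_0=\ell_0$ by (21). The vectors $c_k^1,c_k^2$ have disjoint spectral supports within distance $\eta'$ of $\lambda_1,\lambda_2$. Moreover, $(\lambda_2-\alpha_k)/(\alpha_k-\lambda_1)=\exp(-2t_k)$. Hence the quantities
$$
\varepsilon_k:=\hat\ell_{k+1}-\hat\ell_k+2t_k,\qquad\varepsilon_k':=\frac{Q_k-\bar\alpha}D-\tanh\hat\ell_k
$$
satisfy $|\varepsilon_k|+|\varepsilon_k'|\le C_1\eta'+C\delta$, where $C_1$ depends only on $\lambda_1,\lambda_2$. Define
$$
\Delta_k:=\begin{pmatrix}\varepsilon_k\\ \operatorname{artanh}(\tanh\ell_k+\varepsilon_k')-\ell_k\end{pmatrix},\qquad
U:=\begin{pmatrix}1&-2\\1&0\end{pmatrix},\qquad
X_k':=-\sum_{j=k}^{N-1}U^{k-j-1}\Delta_j .
$$
Then
$$
X'_{k+1}=UX_k'+\Delta_k . \tag{32}
$$
Both eigenvalues of $U$ have modulus $\sqrt2$, so $\sum_{j\ge1}\|U^{-j}\|<\infty$. It follows that $|X_k'|\le C_2\eta'+C\delta$, where $C_2$ depends only on $\lambda_1,\lambda_2$. We fix $\eta'$ with $\max\{C_1,C_2\}\eta'\le\eta/2$. For small $\zeta_0$ and large $N_0$, the vector $\Delta_k$ is well defined and $X_k'\in[-\eta,\eta]^2$.

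**Step 6: Conclusion.** Steps 3–5 define a map of $\mathcal K$ into itself. It is continuous, because all sums are finite and $\mathcal N$ is Lipschitz in $L^2$ on the ball of radius $r_0$. By Schauder's theorem it has a fixed point.

At the fixed point, (28) and (29) give $e_{k+1}=e_k-\mathcal G(u^*+e_k)/\alpha_k$. The first row of (32) and $\hat\ell_0=\ell_0$ give $\ell_k=\hat\ell_k$ for all $k$. The second row then reads $\tanh t_{k+1}=\tanh\hat\ell_k+\varepsilon_k'$, that is, $\alpha_{k+1}=Q_k$. Thus $u_k=u^*+e_k$ is generated by the chosen pure rule.

Since $b_0\le2r(g/\omega)^{-N}$, the first estimate in (18) follows from (23), (25) and (30). By (31),
$$
\|e_N\|_\infty\ge\tfrac34b_N-\tfrac r4>r .
$$

It remains to prove (16). We have $(\mathcal G_k,\mathcal S_k)=-\alpha_k\|\mathcal S_k\|^2$ and $\alpha^{BB1}_{k+1}\le\alpha_{k+1}\le\alpha_k+2D\eta$. Using A2 twice,
$$
\begin{aligned}
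\mathcal F(u_{k+1})-\mathcal F(u_k)&\le(\mathcal G_k,\mathcal S_k)+\tfrac12(\mathcal A\mathcal S_k,\mathcal S_k)+\tfrac52Lr\|\mathcal S_k\|^2\\
&\le\big(-\tfrac12\alpha_k+D\eta+5Lr\big)\|\mathcal S_k\|^2\le-\tfrac14\alpha_k\|\mathcal S_k\|^2 .
\end{aligned}
$$
This is (16). ∎

### A.2 The Discrete Version

Assume A1–A3, A5 and A6. We show that (18) holds on $\mathcal H^h$ with $s=0$, uniformly for small $h$. Here $\xi\in\mathcal H^h$ satisfies (17) and equals one on a cell where $a^h$ is maximal.

Make the choices of Step 1 for the continuous operator $\mathcal A$, with $s=0$. Then repeat Steps 2–6, up to (18), with $\mathcal A^h$, $\mathcal N^h$ and $\mu^h:=\max a^h$. The following observations show that the constants are uniform.

1. The proof of Lemma 3 is uniform by A5 and A6.
2. Conditions (i) and (ii) are unchanged. Condition (iii) persists because $\mu^h\to\mu$ and $a^h+\mathcal T^h\mathbb Q^h\to\mathcal A$ in norm.
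3. We have $\chi_i(\mathcal A^h)\mathbb Q^hv_i\to\chi_i(\mathcal A)v_i$ in $L^2$. Hence (21) holds for multiples of $\mathbb Q^hv_i$ that are uniformly bounded in $L^\infty$.
4. For small $h$, the number of eigenvalues of $\mathcal A^h$ above $\lambda^\sharp$, counted with multiplicity, is at most the rank of $E$. Each corresponding eigenvector satisfies $v=(\lambda-a^h)^{-1}\mathcal T^hv$, so A5 gives $\|v\|_\infty\le C\|v\|$. Thus (22) is uniform.

The set $\mathcal K$ is compact because $\mathcal H^h$ is finite-dimensional. No other property of the problem enters the proof of (18). ∎
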